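# Global Convergence of Genetic Algorithms without Generosity: an Exact Criterion for Rank-Based Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eiben, Aarts and Van Hee proved that a time-homogeneous genetic algorithm which keeps a best individual converges on every finite connective search space, provided it is generous: everybody may become a parent, be born and survive. We determine what is really needed when the population size and the number of children are fixed, parents and survivors are picked by rank, and mutation may return its argument. Two integers $a$ and $b$ are read off from the selection. The algorithm converges on all finite connective landscapes if and only if $a\ge1$ and some rank in $(a,b]$ can be a parent.

Secondly, we consider mutation-only algorithms of this kind whose selection keeps the best and does not distinguish old members from children. We find their worst-case expected time on connected undirected graphs with $n$ points, uniform mutation and a sufficiently large fixed degree bound. It is infinite, $2^{\Theta(n)}$ or $\Theta(n^2)$. The last case occurs exactly when an explicit balance equation holds, and no generous algorithm in this class satisfies that equation.

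## INTRODUCTION

A genetic algorithm (GA) with local mutation can leave a local optimum only if inferior individuals are able to pass the search on to their children. Eiben, Aarts & Van Hee (1991) gave conditions for this in their Abstract Genetic Algorithm (AGA). Their main result, Theorem 3 of that paper, states that a time-homogeneous AGA finds an optimum with probability 1 if the neighbourhood structure is connective, selection is *conservative* (a best individual is always kept), and choice, production and selection are *generous*.

Rudolph (1994) showed that the canonical GA, which may lose its best member, does not converge. Agapie (1998) treated chains of small mutations. The sufficient conditions collected by Rudolph (1998) ask either for generosity or for a mutation that reaches every point in one step, and the survey of Qian (2026) presents the latter condition. He & Yu (2001) gave necessary and sufficient conditions in terms of the Markov chain of populations, which have to be checked anew for each algorithm and problem. Cerf (1998) replaced elitism by large populations and vanishing perturbations. As for speed, Lehre (2010), Lehre & Yao (2012) and Doerr (2020) derived exponential lower bounds from the reproductive rate of non-elitist algorithms. Corus, Lissovoi, Oliveto & Witt (2021) showed on benchmark functions that it can pay to choose bad parents.

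Our aim is to replace generosity by an exact condition on the components. Theorem 2 does this for rank-based rules with fixed sizes, when mutation may leave an individual unchanged. Theorem 6 gives the order of the worst-case time on graphs of bounded degree, for conservative rules that use mutation only and ignore age. To our knowledge neither classification was known.

We borrow several ideas. Takeover is a notion of Goldberg & Deb (1991). Counting individuals below a threshold is the device behind the zero–one principle for sorting networks, Knuth (1973). The drift arguments follow Hajek (1982) and He & Yao (2001). Ordering events by the number of rare mutations they need is standard, see Cerf (1998) and Fudenberg & Imhof (2006).

## 1 THE RANKED GENETIC ALGORITHM

We minimize a function $f$ on a finite set $S$ and write $S_O$ for the set of minima. Every $s\in S$ has a set of neighbours $N(s)\subseteq S$. The structure $N$ is *connective* if every point can be reached from every other by steps to neighbours, and *reflexive* if $s\in N(s)$ for all $s$. *Mutation* is a stochastic matrix $M$ with $M(s,u)>0$ exactly when $u\in N(s)$.

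A *landscape* is a tuple $(S,f,N,M)$ with $N$ connective and reflexive. We write $D$ for the largest distance from a point to $S_O$.

Fix $\mu,\lambda\ge1$. A *population* is a list $x=(x_1,\dots,x_\mu)$ with $f(x_1)\le\dots\le f(x_\mu)$. Repetitions are allowed, and the index of a member is its *rank*. Adding $\lambda$ children and sorting gives the *extended population* $y$.

A *sieve* is a function
$$\varphi:\{0,\dots,\mu\}\times\{0,\dots,\lambda\}\to\{0,\dots,\mu\}$$
with $\varphi(0,0)=0$ and $\varphi(\mu,\lambda)=\mu$, which grows by 0 or 1 when one argument grows by 1. It selects as follows: of every initial segment of $y$ that contains $k$ old members and $i$ children, exactly $\varphi(k,i)$ members survive.

A *rule* consists of $\mu$, $\lambda$, a probability vector $q=(q_1,\dots,q_\mu)$ and a probability distribution $\nu$ on sieves. Its algorithm is as follows, all drawings being independent.

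```
Create a population x
REPEAT
  BEGIN
    λ times: draw a rank c from q and a child from M(x_c, ·)
    y = x and the children, sorted by f, ties in uniformly random order
    draw a sieve φ from ν
    x = the survivors of y under φ, in the order of y
  END
```

A rank $c$ is *eligible* if $q_c>0$. From now on "sieve" means a sieve of positive probability, and $\nu_{\min}$ is the least such probability. Put
$$a=\max\{k:\varphi(k,0)=k\text{ for all sieves}\},\qquad b=\min\{k:\varphi(k,\lambda)=k\text{ for all sieves}\}.$$
The ranks in $(a,b]$ form the *window*, which may be empty. The other ranks are *protected*. Since increments are 0 or 1, we always have $\varphi(k,0)\le k\le\varphi(k,\lambda)$, and
$$\begin{aligned}&k\le a:\ \varphi(k,0)=k\text{ for all }\varphi, &&k>a:\ \varphi(k,0)<k\text{ for some }\varphi,\\ &k\ge b:\ \varphi(k,\lambda)=k\text{ for all }\varphi, &&k<b:\ \varphi(k,\lambda)>k\text{ for some }\varphi.\end{aligned}\tag{1}$$

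**Example 1**

The usual replacement schemes are sieves.

| Scheme | $\varphi(k,i)$ | $a$ | $b$ |
|---|---|---|---|
| $(\mu+\lambda)$ truncation | $\min(k+i,\mu)$ | $\mu$ | $\mu$ |
| $(\mu,\lambda)$ truncation, $\lambda\ge\mu$ | $\min(i,\mu)$ | $0$ | $\mu$ |
| generational with $e$ elites, $\lambda=\mu-e$ | $\min(k,e)+i$ | $e$ | $\mu$ |
| one child replaces the worst old member | $\min(k,\mu-1)+i$ | $\mu-1$ | $\mu$ |

□

**Example 2**

Draw a $\mu$-element set $A\subset\{1,\dots,\mu+\lambda\}$ from any fixed distribution and keep these places of $y$. Then $\varphi(k,i)=\psi(k+i)$, where $\psi(j)=|A\cap\{1,\dots,j\}|$. We call such a rule *age-blind*. Removing the losers of random tournaments in $y$ is of this kind. An age-blind rule is conservative exactly when $a\ge1$. □

Like the AGA, this algorithm admits any finite search space, any object function and local mutation. Unlike the AGA, it has fixed sizes, and its choice and selection do not inspect the individuals themselves. Crossover and probabilities that depend on the values of $f$ are added in the Corollary below.

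## 2 CONVERGENCE OF THE RANKED GENETIC ALGORITHM

Let $X_t$ be the population after $t$ generations, and let $T$ be the first $t$ such that $X_t$ contains a minimum. The evolution *converges* if, with probability 1, all but finitely many $X_t$ contain a minimum.

We start with a simple general principle. It extends the path argument of Eiben, Aarts & Van Hee by allowing each step of the path to take several generations and to be interrupted.

**Theorem 1**

Let $N$ be connective and let $(X_t)$ be any random sequence of populations. Suppose that the history up to time $t$ determines a nonempty set $E_t$ of members of $X_t$, and also whether time $t$ is *marked*. Assume that

a) at most $L$ times are marked in any run;

b) there are $l\ge1$ and $p>0$ such that, given any history up to $t$, any $s\in E_t$ and any $u\in N(s)$, with probability at least $p$ some $t'\in(t,t+l]$ is marked or has $u\in E_{t'}$.

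Then $\mathbb E[T]\le(L+1)\,lD\,p^{-D}$.

**Proof**

We may assume $D\ge1$. Divide time into periods of length $lD$. At the start of a period take a member of $E_t$ and apply (b) along a shortest path from it to $S_O$. Whatever the past, the period contains a marked time or a population with a minimum with probability at least $p^D$. Among $L+1$ periods in which this happens, one contains a population with a minimum. □

For an AGA with populations of bounded length, generosity gives (b) with $E_t=X_t$, $l=1$ and $L=0$. Conservativity then keeps the minimum, so the theorem of Eiben, Aarts & Van Hee follows for such algorithms. We now establish (b) without generosity.

**Lemma 1**

The value of $f$ at a rank $j\le a$ never increases. The value at a rank $j>b$ never decreases.

**Proof**

Let $j\le a$. The members of $y$ with value at most $f(x_j)$ include at least $j$ old ones, so at least $\varphi(j,0)=j$ of them survive. Let $j>b$. The members with value below $f(x_j)$ include at most $j-1$ old ones, so at most $\varphi(j-1,\lambda)=j-1$ of them survive. □

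Fix an eligible rank $c$. A *step* is a generation in which all children have the parent of rank $c$ and equal a prescribed $u\in N(x_c)$, ties are broken in a prescribed way, and a prescribed sieve is drawn. If $M(x_c,u)\ge\eta$, a step has probability at least
$$p(\eta)=(q_c\eta)^\lambda\,\nu_{\min}/(\mu+\lambda)!\,.$$
We say that a step *inserts $u$ behind rank $k$* if the old members keep their order in $y$ and the children directly follow the first $k$ of them.

**Lemma 2** (takeover)

Let $c$ be an eligible rank in the window and let $s=x_c$. There is a sequence of fewer than $\mu$ steps, with all children equal to $s$, during which $s$ stays at rank $c$ and after which $s$ fills the window.

**Proof**

Suppose that $s$ fills an interval of ranks $(k^-,k^+]$ containing $c$. Initially we take $(c-1,c]$. After inserting $s$ behind rank $c$, it fills the interval $(\varphi(k^-,0),\varphi(k^+,\lambda)]$, which contains the previous one. By (1), some sieve makes the interval strictly larger unless $k^-\le a$ and $k^+\ge b$. □

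The *star* is the landscape with $S=\{0,1,2,3\}$, $f(s)=s$, $N(2)=S$, $N(s)=\{s,2\}$ for $s\ne2$, and $M(s,\cdot)$ uniform on $N(s)$.

**Theorem 2**

For every rule the following are equivalent.

(i) The evolution converges on every landscape from every initial population.

(ii) The evolution converges on the star from every initial population.

(iii) $a\ge1$, and $q_c>0$ for some $c$ with $a<c\le b$.

If (iii) holds and $\eta$ is the least positive entry of $M$, then
$$\mathbb E[T]\le 2\mu^2\,|S|\,D\,p(\eta)^{-2\mu D}.\tag{2}$$

**Proof**

Clearly (i) implies (ii).

*(ii) implies (iii).* Suppose first that no rank of the window is eligible. Start with $a$ copies of 1 and $\mu-a$ copies of 3. By Lemma 1, as long as 0 has not been born, the ranks up to $a$ hold 1 and the ranks above $\max(a,b)$ hold 3. So every parent is 1 or 3, and 0 is never born.

Suppose next that $a=0$. Some sieve has $\varphi(1,0)=0$, hence $\varphi(k,0)<k$ for all $k\ge1$. If for $\mu$ generations this sieve is drawn and all children equal 2, no copy of 0 remains. This has probability bounded below from every population. It therefore happens infinitely often with probability 1.

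*(iii) implies (i) and (2).* We apply Theorem 1 with $E_t$ consisting of the member of rank $c$. A time is marked if the value at a protected rank has just changed. By Lemma 1 we can take $L=\mu(|S|-1)$.

Let $s=x_c$ and $u\in N(s)$. First fill the window with $s$ by Lemma 2, and call the resulting population $x$. In the remaining steps all children equal $u$. There are four cases, and conditions on $x_{b+1}$ are omitted if $b=\mu$, in which event case 2 does not arise.

1. $f(u)<f(x_a)$. Let $k<a$ be the number of old members with value at most $f(u)$. Since $k<b$, some sieve has $\varphi(k,\lambda)>k$. It lowers the value at the protected rank $k+1$.

2. $f(u)>f(x_{b+1})$. Let $k>b$ be the number of old members with value below $f(u)$. Since $k>a$, some sieve has $\varphi(k,0)<k$. It raises the value at the protected rank $k$.

3. $f(x_a)\le f(u)\le f(s)$. We keep $u$ on the ranks $(a,k]$ and $s$ on $(k,b]$, starting with $k=a$. While $k<c$ the parent is $s$. Insert $u$ behind rank $k$ and use a sieve with $\varphi(k,\lambda)>k$. As $\varphi(a,0)=a$ and $\varphi(b,\lambda)=b$, the protected members are unchanged and the window keeps its form, with a larger $k$. Once $k\ge c$, rank $c$ holds $u$.

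4. $f(s)<f(u)\le f(x_{b+1})$. We keep $s$ on $(a,k]$ and $u$ on $(k,b]$, starting with $k=b$. While $k\ge c$ the parent is $s$. Insert $u$ behind rank $k$ and use a sieve with $\varphi(k,0)<k$. The form is again kept, with a smaller $k$. Once $k<c$, rank $c$ holds $u$.

At most $2\mu$ steps are used in all. So condition (b) holds with $l=2\mu$ and probability $p(\eta)^{2\mu}$, which gives (2). Since $a\ge1$, Lemma 1 shows that every population after time $T$ contains a minimum. □

A rule that is generous and conservative on all landscapes satisfies (iii). Indeed, all its ranks are eligible and $a\ge1$. Moreover $a<b$, since otherwise children inserted behind rank $a$ could never survive.

**Corollary**

Let a rule satisfy (iii) with the rank $c$.

a) Convergence persists if the children are made in any way, crossover included, and the sieves are drawn with probabilities that depend on time, values and history, provided the following holds for some $\rho>0$. Given the past, for each $u\in N(x_c)$ all children equal $u$ with probability at least $\rho$. Given the past and $y$, each sieve of the rule has probability at least $\rho$, and no other sieve is used.

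b) If all ranks of the window are eligible, convergence also holds on connective structures that are not reflexive.

**Proof**

a) Lemma 1 does not depend on how the children are made, and every step still has probability at least $\rho^2/(\mu+\lambda)!$.

b) Let $E_t$ consist of all members of the window. Let $u$ be a neighbour of one of them, and let all children equal $u$. Outside cases 1 and 2 we can insert $u$ behind a rank $k\in[a,b]$. The surviving children get the ranks $(\varphi(k,0),\varphi(k,\lambda)]\subseteq(a,b]$. Since $k>a$ or $k<b$, this interval is nonempty for some sieve. Theorem 1 applies with $l=1$. □

**Example 3**

Take $\mu=\lambda=2$, always choose rank 2, and always keep places 1 and 3 of $y$. Choice and selection are deterministic, and neither is generous. Yet $a=1$ and $b=2$, so the evolution converges on every landscape.

If $\mu\ge2$ and one child replaces the worst old member, the window is $\{\mu\}$. Binary tournaments for the parent then give convergence on all landscapes when the contestants are drawn with replacement. They fail to do so when the contestants are drawn without replacement. □

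**Example 4**

Reflexivity cannot simply be dropped from Theorem 2. Take $\mu=4$ and $\lambda=2$, choose rank 3, and keep places $1,3,4,5$. Then $a=1$ and $b=4$. Let $S=\{0,\dots,5\}$, $f(s)=s$, $N(3)=\{5\}$, $N(4)=\{2\}$ and $N(s)=S$ otherwise. This structure is connective, but the populations $(1,2,3,4)$ and $(1,3,4,5)$ alternate forever. □

## 3 THE SPEED OF CONVERGENCE

In this section the algorithm is exactly that of Section 1, without crossover. The rule is fixed, and constants may depend on it.

A landscape is *uniform* if the neighbour relation is symmetric and $M(s,\cdot)$ is uniform on $N(s)$. Let $T_d(n)$ be the supremum of $\mathbb E[T]$ over all uniform landscapes with $|S|\le n$ and $|N(s)|\le d$ for all $s$, and over all initial populations.

For an age-blind rule put
$$Q(k)=q_1+\dots+q_k,\qquad W(k)=k+\lambda Q(k),\qquad \Delta(j)=\mathbb E[W(\psi(j))]-j .$$
Always $\Delta(0)=\Delta(\mu+\lambda)=0$. The rule is *balanced* if $\Delta$ vanishes identically, that is, if
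$$\mathbb E\big[\mathbf 1_{\{j\in A\}}\,(1+\lambda q_{\psi(j)})\big]=1\qquad\text{for }j=1,\dots,\mu+\lambda .$$
In words, every place of the extended population has on average exactly one representative, itself or a child, in the next extended population.

Let $h(s)$ be the expected time that the Markov chain $M$ needs to reach $S_O$ from $s$, and let $H=\max_s h(s)$.

**Theorem 3**

For a balanced age-blind rule and every landscape,
$$H\le\lambda\max_x\mathbb E_x[T]\le(\mu+\lambda)H .$$

**Proof**

Let $\Phi(x)=\sum_i(1+\lambda q_i)h(x_i)$. If $X_t=x$ contains no minimum, a child of $x_i$ has expected $h$-value $h(x_i)-1$. Hence $\sum_jh(y_j)$ has expectation $\Phi(x)-\lambda$. Given $y$, balance yields
$$\mathbb E[\Phi(X_{t+1})\mid y]=\sum_jh(y_j)\,\mathbb E\big[W(\psi(j))-W(\psi(j-1))\big]=\sum_jh(y_j).$$
So $\Phi(X_t)+\lambda t$, stopped at $T$, is a martingale. As $0\le\Phi\le(\mu+\lambda)H$, the time $T$ has finite mean and
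$$\lambda\,\mathbb E_x[T]=\Phi(x)-\mathbb E_x[\Phi(X_T)].$$
This gives the upper bound. For the lower bound start with $\mu$ copies of a point where $h=H$, and note that $\Phi(X_T)\le(\mu+\lambda-1)H$. □

We show next that every departure from balance costs exponential time. The first case needs no assumption on age.

**Theorem 4**

If a rule satisfies (iii) and some protected rank is eligible, then $T_3(n)\ge2^{\Omega(n)}$. This applies to every rule that is generous and conservative on all landscapes.

**Proof**

Take the uniform landscape on the path $1,\dots,n$, with loops, where $n$ is the unique best point, 1 the unique second best and 2 the unique worst. Start with $a$ copies of 1 and $\mu-a$ copies of 2. Until $n$ is born, the ranks up to $a$ hold 1 and those above $b$ hold 2.

If a rank up to $a$ is eligible, steps with children equal to 1 raise the number of copies of 1 to $b$, by (1). If a rank above $b$ is eligible, steps with children equal to 2 lower the number of members other than 2 to $a$. In both cases there is a $\kappa>0$, independent of $n$, with the following property. From any time before the birth of $n$, the population $\mu$ generations later lies in $\{1,2\}$ with probability at least $\kappa$.

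The rightmost member advances by at most one point per generation. So if $n$ is first born in generation $t$, then $t-1\ge n-3$ and none of $X_{t-n+3},\dots,X_{t-1}$ lies in $\{1,2\}$. Consequently
$$\mathbb P[T\le t]\le t\,(1-\kappa)^{\lfloor(n-3)/\mu\rfloor},$$
and the bound follows. In a generous conservative rule, rank 1 is both eligible and protected. □

In the remaining case a bias in the choice might cancel a bias in the selection. We construct a landscape on which it does not.

The following estimate is used repeatedly. Reveal one at a time the births of a given kind within some random period. Suppose that the expected number still to come is always at most $C$, and that each is "special" with conditional probability at most $\alpha$. A union bound, applied afresh after each special birth, gives
$$\mathbb P[\text{at least }l\text{ special births}]\le(C\alpha)^l.\tag{3}$$

For an age-blind rule, a *schedule* is a finite sequence of numbers $i_t\in\{0,\dots,\lambda\}$ and sieves $\psi_t$. Its *cost* is $\sum_t i_t$. It defines
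$$k_0=0,\qquad Y_t=k_t+i_t,\qquad k_{t+1}=\psi_t(Y_t).\tag{4}$$
This recursion counts a class of individuals that are better than all others, when $i_t$ of them are born at time $t$. If $b=\mu$, then by (1) schedules can reach $k=\mu$ and $Y=\mu+\lambda$.

**Lemma 3**

Let an age-blind rule with $a=0$ and $b=\mu$ be unbalanced. Run it on two points $v,w$ with $f(v)<f(w)$, where each child is $v$ with probability $\varepsilon$ whatever its parent. A *cycle* runs from the population $(w,\dots,w)$ to its next occurrence. Let $\beta_v$ and $\beta_w$ be the expected numbers of children in a cycle whose parent is $v$ and $w$, respectively. Then for all sufficiently small $\varepsilon>0$,
$$\beta_v/\varepsilon\ne\beta_w/(1-\varepsilon).$$

**Proof**

The number of copies of $v$ follows (4), with independent binomial$(\lambda,\varepsilon)$ variables $i_t$. A generation with $i_t=0$ and a suitable sieve lowers any positive count. So the expected remaining length of a cycle is bounded, uniformly in the state and in $\varepsilon\le1/2$.

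Given $k_t$, the expectation of $W(k_{t+1})-W(k_t)$ is
$$\lambda\varepsilon-\lambda Q(k_t)+\mathbb E[\Delta(Y_t)\mid k_t].$$
The increments of $W$ sum to zero over a cycle, and $\lambda Q(k_t)$ is the expected number of children with parent $v$. Therefore
$$\beta_v-\varepsilon(\beta_v+\beta_w)=\sum_j\Delta(j)\,G_j,\tag{5}$$
where $G_j$ is the expected number of times in a cycle with $Y_t=j$.

For $1\le j\le\mu+\lambda$ let $r_j$ be the least cost of a schedule that reaches $Y\ge j$. Lowering one positive $i_t$ by 1 lowers all later values in (4) by at most 1. Hence $r_{j+1}\ge r_j+1$.

By (3) and the bound on the remaining length, $\sum_{i\ge j}G_i=O(\varepsilon^{r_j})$. Conversely, take a cheapest schedule and delete everything before the last time at which $k_t=0$. What remains is realized within one cycle with probability $\Omega(\varepsilon^{r_j})$. So $\sum_{i\ge j}G_i=\Theta(\varepsilon^{r_j})$ for every $j$, and hence $G_j=\Theta(\varepsilon^{r_j})$.

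As $\varepsilon\to0$, the least $j$ with $\Delta(j)\ne0$ therefore dominates the right side of (5). Thus $(1-\varepsilon)\beta_v\ne\varepsilon\beta_w$. □

**Theorem 5**

If an age-blind rule satisfies (iii) and is not balanced, then $T_d(n)\ge2^{\Omega(n)}$ for some $d$.

**Proof**

By Theorem 4 we may assume that all eligible ranks lie in the window. We first use a path with non-uniform mutation, and make it uniform at the end.

*1) Removing the protected ranks.* The path consists of blocks $B_1,\dots,B_n$ followed by three points $o,e,z$. Here $o$ is the unique best point, $e$ the unique second best and $z$ the unique worst. We start with $a$ copies of $e$, $\mu-b$ copies of $z$, and the other members in $B_1$. Let $\sigma$ be the first generation in which a point of $B_n$ is born.

Up to $\sigma$ the copies of $e$ and $z$ occupy the protected ranks and are never parents. In particular $\sigma\le T$. The other $b-a$ members follow the age-blind rule with choice probabilities $q_{a+i}$ and sieves $j\mapsto\psi(a+j)-a$. Its function $\Delta$ is $j\mapsto\Delta(a+j)$. Since the original $\Delta$ vanishes for $j\le a$ and for $j\ge b+\lambda$, this smaller rule is unbalanced. Its window is its whole population.

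In parts 2–5, "population", $\mu$, $q$ and $\psi$ refer to the smaller rule. Let $c_1$ be its least eligible rank, and let $r\ge1$ be the least cost of a schedule that reaches $k\ge c_1$.

*2) The landscape.* We give every point a weight $\pi$. The points $o,e,z$ have weight 1.

- If $r\ge2$, every block is one point of weight 1.
- If $r=1$, the odd blocks are single points of weight 1. Each even block consists of two points $v,w$ with weights $\varepsilon$ and $1-\varepsilon$, where $\varepsilon<1/2$ is a fixed rational number as in Lemma 3. The point $u\in\{v,w\}$ with the smaller value of $\beta_u/\pi(u)$ is placed on the right.

On $B_j$ we put $f=(-1)^jj$, adding $1/2$ at the point $w$ of a double block. So both neighbours of an even block are better than it, and the right one is the better of the two. Both neighbours of an odd block are worse than it, and the right one is the worse of the two.

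Inside a double block let $M(w,v)=\varepsilon$ and $M(v,w)=1-\varepsilon$. Every other edge of the path is crossed from its endpoint $u$ with probability $\delta/\pi(u)$, where $\delta>0$ is small. The remaining mass is on the diagonal. Then $\pi(u)M(u,u')$ is symmetric in $u,u'$, and the diagonal is bounded below as $\delta\to0$.

Constants below do not depend on $\delta$, $j$ or $n$. By Lemma 2 there is a $\kappa>0$ such that any member at an eligible rank takes over the population within $\mu$ generations with probability at least $\kappa$.

*3) Stages.* A *stage* starts with the population inside one block $B_j$. It ends when the population first lies inside one other block, or at time $\sigma$ if that comes first. Members outside $B_j$ are *outsiders*. An *emigration* is the birth of an outsider from a parent in $B_j$. A *leap* is a birth from an outsider into a block other than that of the parent.

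Whenever an outsider has an eligible rank, the stage ends within $\mu$ generations with probability at least $\kappa$. So the expected number of births from outsiders still to come in the stage is always bounded. By (3),
$$\mathbb P[\text{at least }l\text{ leaps in the stage}]\le(C\delta)^l.\tag{6}$$
With $l$ leaps, no block beyond $B_{j+1+l}$ is reached.

*4) The direction of a stage.* Let $2\le j\le n-2$. Consider the modified stage in which every leap is replaced by a copy of the parent, and let $P_j$ be the probability that it ends in $B_{j+1}$. We show that it ends in $B_{j-1}$ or $B_{j+1}$ with probability 1, and that there is a constant $p\in(0,1/2)$ with
$$P_j\le p+O(\delta)\ \text{ for even }j,\qquad P_j\le\tfrac12+O(\delta)\ \text{ for odd }j.\tag{7}$$

*A single even block.* Let $K$ be the number of outsiders. They occupy the first $K$ ranks. Each child of a member of $B_j$ emigrates with probability $2\delta$, and a fair coin decides its direction. These coins are independent of the process $K$ and of the emigration times.

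Cut the process into excursions, each starting at $K=0$ and ending at the next time with $K\in\{0,\mu\}$. They are independent and identically distributed. By takeover their expected remaining length is bounded. So by (3) an excursion has more than $r$ emigrations with probability $O(\delta^{r+1})$.

On the other hand, an excursion ends with $K=\mu$ with probability $\Omega(\delta^r)$. To see this, follow a cheapest schedule without returns to 0 until $K\ge c_1$, and then let the outsider of rank $c_1$ take over. Hence some excursion ends with $K=\mu$, and it has at most $r$ emigrations with probability $1-O(\delta)$. After it no emigration is possible, and a takeover eventually ends the stage.

For the stage to end in $B_{j+1}$, the number of members of that block must rise from 0, at the start of this last excursion, to at least $c_1$. They are better than all other members, so their number follows (4). None of them is a parent before the number reaches $c_1$. So at least $r$ emigrations of the last excursion must go to the right. By the independence of the coins,
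$$P_j\le2^{-r}+O(\delta).$$
Single even blocks occur only when $r\ge2$, and then $p=1/4$ will do.

*An odd block.* Reverse the order of all ranks and values. This gives another age-blind rule whose window is the whole population, with its own least cost $r'\ge1$. The preceding argument used neither the lack of balance nor the inner structure of the neighbouring blocks. It yields $P_j\le2^{-r'}+O(\delta)\le\frac12+O(\delta)$.

*A double block.* Here $r=1$, so rank 1 is eligible and some sieve has $\psi(1)=1$. Cut the stage into cycles at the occurrences of $(w,\dots,w)$. From any population, the expected time until this population occurs or the stage ends is bounded. Indeed, a takeover makes the population uniform, and from $(v,\dots,v)$ at most $\mu$ steps with children $w$ lead to $(w,\dots,w)$. In particular, the first cycle starts before any emigration with probability $1-O(\delta)$.

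Up to its first emigration, a cycle can be coupled with that of Lemma 3. We generate the births as there, and turn copies into emigrants so that a child of $u$ emigrates with probability $\delta/\pi(u)$. By (3), the cycle has a first emigration, with parent $u$, with probability $\delta\beta_u/\pi(u)+O(\delta^2)$. It has a second emigration with probability $O(\delta^2)$.

In the absence of further emigrations, the number of outsiders starts at $\psi(1)$ and moves from $k$ to $\psi(k+i)$, with $i$ binomial$(\lambda,Q(k))$. It reaches $\mu$ with a probability $\gamma$ that depends neither on $u$ nor on the members in $B_j$. We have $\gamma>0$ because $r=1$.

So a cycle ends the stage on the side of $u$ with probability $\gamma\delta\beta_u/\pi(u)+O(\delta^2)$. If $u$ is the right point of the block, then
$$P_j=\frac{\beta_u/\pi(u)}{\beta_v/\pi(v)+\beta_w/\pi(w)}+O(\delta).$$
The fraction is below $1/2$ by Lemma 3 and our choice of the right point. This proves (7).

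*5) The drift.* Choose $\theta$ with $1<\theta<(1-p)/p$. Then $(1+\theta)(p\theta+1-p)<2\theta$, so there is a $\xi$ with
$$\frac{1+\theta}{2}<\xi<\frac{\theta}{p\theta+1-p}.$$
Put $g(2l)=\theta^l$ and $g(2l+1)=\xi\theta^l$. The function $g$ is increasing, and there is a constant $\zeta<1$ such that
$$\begin{aligned}p\,g(j+1)+(1-p)\,g(j-1)&\le\zeta g(j)&&\text{for even }j,\\ \tfrac12g(j+1)+\tfrac12g(j-1)&\le\zeta g(j)&&\text{for odd }j.\end{aligned}$$

Let $J$ be the index of the block in which the true stage ends, with $J=n$ if it ends at $\sigma$. The true and the modified stage agree unless there is a leap. For $2\le j\le n-2$, (6) and (7) give
$$\mathbb E[g(J)]\le(\zeta+O(\delta))\,g(j)+\sum_{l\ge1}(C\delta)^l\,g(j+1+l)\le(\zeta+O(\delta))\,g(j).$$
Fix a rational $\delta$ so small that this is at most $g(j)$. For $j=1$, (6) bounds $\mathbb E[g(J)]$ by a constant $C'$.

Let $Z$ be the number of stages until the index is at least $n-1$. Then $Z\le\sigma\le T$, and $\mathbb E[T]$ is finite by Theorem 2. Optional stopping gives
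$$g(n-1)\le g(1)+C'\,\mathbb E[Z].$$
Hence $\mathbb E[T]\ge2^{\Omega(n)}$.

*6) A uniform landscape.* The entries of $M$ lie in a finite set of rational numbers that does not depend on $n$. Choose $d$ so that all $d_{uu'}=d\,M(u,u')$ are integers and all $d_{uu}\ge3$. Choose $R$ so that each $R\pi(u)$ is an even integer, larger than $d$ and divisible by all the nonzero numbers $d_{u'u''}$.

Replace each point $u$ by a set $V_u$ of $R\pi(u)$ points of value $f(u)$. On $V_u$ put a connected $(d_{uu}-1)$-regular graph, for instance a circulant one, and add all loops. For adjacent $u,u'$, split $V_u$ into groups of size $d_{u'u}$ and $V_{u'}$ into groups of size $d_{uu'}$. The numbers of groups agree because $\pi(u)d_{uu'}=\pi(u')d_{u'u}$. Match the groups and join matched groups completely.

The resulting graph is connected and has $R(n+3)$ points. Each point of $V_u$ has $d$ neighbours, of which $d_{uu'}$ lie in $V_{u'}$. Under the map that sends $V_u$ to $u$, the evolution with uniform mutation therefore becomes the evolution on the path. So $T_d(R(n+3))\ge2^{\Omega(n)}$, and the theorem follows because $T_d$ is nondecreasing. □

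**Theorem 6**

For every conservative age-blind rule there is a $d_0$ such that, for each fixed $d\ge d_0$, exactly one of the following holds.

a) No rank of the window is eligible, and $T_d(n)=\infty$ for all $n\ge4$.

b) The rule is balanced, and $T_d(n)=\Theta(n^2)$.

c) The rule is unbalanced, some rank of the window is eligible, and $T_d(n)=2^{\Theta(n)}$.

**Proof**

Take $d_0\ge4$, and in case (c) at least as large as the degree in Theorem 5. The star gives (a), as in the proof of Theorem 2. By Theorem 3 such a rule is not balanced.

For (b), consider a uniform landscape. The mean return time of $M$ to a point $u$ is $\sum_s|N(s)|/|N(u)|\le dn/|N(u)|$. The first move goes to each neighbour with probability $1/|N(u)|$, so the expected time from any neighbour to $u$ is at most $dn$. Hence $H\le dn^2$. On a path with its only minimum at one end, $H\ge(n-1)^2$. Theorem 3 now gives both bounds.

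For (c), the lower bound is Theorem 5. The upper bound is (2) with $\eta\ge1/d$ and $D\le n$. □

**Example 5** Balancing a given choice

Let $\lambda=1$, let $q$ be arbitrary, and let $F_j$ be the probability that the removed place of $y$ is at most $j$. For $1\le j\le\mu$ we have $\Delta(j)=Q(j)-(1+q_j)F_j$. So the rule is balanced exactly when
$$F_j=\frac{Q(j)}{1+q_j}\qquad(j=1,\dots,\mu).$$
These numbers are at most 1, and they are nondecreasing because $Q(j)(1+q_{j+1})\le Q(j+1)$. Thus every choice vector has exactly one balanced age-blind selection. It is conservative exactly when $q_1=0$. In that case the evolution converges on every landscape, with $\mathbb E[T]\le(\mu+1)H$. □

## SUMMARY

For rank-based rules with fixed sizes and reflexive neighbourhoods, we replaced generosity by a necessary and sufficient condition. The best value must be protected, and some unprotected rank must be able to reproduce. One landscape with four points tests this condition. Under the assumptions of the Corollary it remains sufficient with crossover and with varying probabilities.

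For conservative age-blind rules without crossover we also found the order of the worst-case time on uniform landscapes with a sufficiently large degree bound. A convergent rule is quadratic if it is balanced and exponential otherwise. Every generous conservative rule is exponential, so the fast rules all lie outside the theorem of Eiben, Aarts & Van Hee.

Two cases are not classified here. One is convergence on non-reflexive structures when only part of the window is eligible. The other is the speed of rules that distinguish old members from children and choose parents only inside the window.

## LITERATURE

Agapie, A. (1998), Genetic Algorithms: Minimal Conditions for Convergence, in Artificial Evolution, LNCS 1363, Springer.

Cerf, R. (1998), Asymptotic Convergence of Genetic Algorithms, Advances in Applied Probability 30, 521–550.

Corus, D., Lissovoi, A., Oliveto, P.S. and Witt, C. (2021), On Steady-State Evolutionary Algorithms and Selective Pressure: Why Inverse Rank-Based Allocation of Reproductive Trials is Best, arXiv:2103.10394.

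Doerr, B. (2020), Lower Bounds for Non-Elitist Evolutionary Algorithms via Negative Multiplicative Drift, arXiv:2005.00853.

Eiben, A.E., Aarts, E.H.L. and Van Hee, K.M. (1991), Global Convergence of Genetic Algorithms: a Markov Chain Analysis, in Parallel Problem Solving from Nature, LNCS 496, Springer.

Fudenberg, D. and Imhof, L.A. (2006), Imitation Processes with Small Mutations, Journal of Economic Theory 131, 251–262.

Goldberg, D.E. and Deb, K. (1991), A Comparative Analysis of Selection Schemes Used in Genetic Algorithms, in Foundations of Genetic Algorithms, Morgan Kaufmann, 69–93.

Hajek, B. (1982), Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications, Advances in Applied Probability 14, 502–525.

He, J. and Yao, X. (2001), Drift Analysis and Average Time Complexity of Evolutionary Algorithms, Artificial Intelligence 127, 57–85.

He, J. and Yu, X. (2001), Conditions for the Convergence of Evolutionary Algorithms, Journal of Systems Architecture 47, 601–612.

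Knuth, D.E. (1973), The Art of Computer Programming, Vol. 3: Sorting and Searching, Addison–Wesley.

Lehre, P.K. (2010), Negative Drift in Populations, in Parallel Problem Solving from Nature XI, LNCS 6238, Springer, 244–253.

Lehre, P.K. and Yao, X. (2012), On the Impact of Mutation-Selection Balance on the Runtime of Evolutionary Algorithms, IEEE Transactions on Evolutionary Computation 16, 225–241.

Qian, C. (2026), Theory of Evolutionary Computation: What, Why, and Where To, arXiv:2612.44453.

Rudolph, G. (1994), Convergence Analysis of Canonical Genetic Algorithms, IEEE Transactions on Neural Networks 5, 96–101.

Rudolph, G. (1998), Finite Markov Chain Results in Evolutionary Computation: A Tour d'Horizon, Fundamenta Informaticae 35, 67–89.
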